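# A Conjugate Direction Algorithm with n-Step Quadratic Convergence Without Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazareth's three-term recurrence, followed by a correction step, minimizes a strictly convex quadratic with $O(n)$ storage and inexact line searches. We extend this result to nonquadratic functions by keeping his directions and changing one scalar in the correction. Near a minimum point with a positive-definite, Lipschitz Hessian, a cycle of at most $n$ steps then reduces the error from $r$ to $O(r^2)$. The steps need only be nonzero and keep the iterates within $O(r)$ of the minimum point. We also settle Nazareth's conjecture about the original algorithm. On strongly convex functions with Lipschitz Hessian and search tolerance $P$, its local error per cycle is $O(r^2+Pr)$. For every $n\ge3$, admissible steps attain the term $Pr$ on a quartic, so a fixed tolerance can give merely linear convergence.

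**Key Words.** Unconstrained minimization, conjugate directions, three-term recurrence, inexact line searches, $n$-step quadratic convergence.

## 1. Introduction

Conjugate-gradient methods (Ref. 1) need only a few vectors of storage, but their best properties depend on accurate line searches. For quadratics, Nazareth (Ref. 2) removed this dependence. Let $g_j$ be the gradient at $x_j$ of a function $F$ of $n$ variables, and write

$$s_j=x_{j+1}-x_j=\lambda_jd_j,\qquad \lambda_j\ne0,\qquad y_j=g_{j+1}-g_j.$$

His directions are

$$d_1=-g_1,\qquad d_{j+1}=-y_j+\frac{y_{j-1}^Ty_j}{y_{j-1}^Td_{j-1}}\,d_{j-1}+\frac{y_j^Ty_j}{y_j^Td_j}\,d_j,\tag{1}$$

where the middle term is omitted for $j=1$. A cycle of $\ell$ steps ends with the corrected point

$$\hat x=x_{\ell+1}+C,\qquad C=\sum_{j=1}^{\ell}(\tau_j-1)s_j,\tag{2}$$

where

$$\tau_j=-g_j^Td_j/y_j^Td_j.\tag{3}$$

On a strictly convex quadratic, the directions are conjugate and $\hat x$ is the minimum point after at most $n$ steps, whatever the $\lambda_j$. For general functions, Ref. 2 closes with a conjecture in two parts:

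(a) The restarted method has $n$-step quadratic convergence.

(b) Because of the correction, this rate may not require searches of increasing accuracy.

Cohen (Ref. 3) proved $n$-step quadratic convergence of restarted conjugate-gradient methods with exact searches. The extensions known to us (Refs. 4–7) use searches that become exact in the limit. Karimi and Vavasis (Ref. 8) conjecture the same rate, and outline a proof, for a method that spends an extra gradient on each step length. Discrete Newton methods (Ref. 9) converge rapidly in $O(n)$ storage, but they take prescribed difference steps about a fixed point. Termination on quadratics without exact searches has also been obtained by Dixon (Ref. 10), Nazareth (Ref. 11), and Ansari-Önnestam and Forsgren (Ref. 12).

In this paper, we obtain the quadratic rate with $O(n)$ storage and no accuracy requirement on the steps. We retain (1) and (2), and replace (3) by either of two rules. Let $|\cdot|$ be the Euclidean norm. Let $d_j^\perp$ be the component of $d_j$ orthogonal to $d_{j-1}$, with $d_1^\perp=d_1$. *Rule A* is

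$$\tau_0=1,\qquad \tau_j=\tau_{j-1}\,|d_j^\perp|^2/y_j^Td_j.\tag{4}$$

It needs no additional vector. *Rule B* is

$$\hat g_1=g_1,\qquad \tau_j=-\hat g_j^Td_j/y_j^Td_j,\qquad \hat g_{j+1}=\hat g_j+\tau_jy_j.\tag{5}$$

It needs one additional vector and has a better error bound. The vector $\hat g_j$ is Dixon's predicted gradient (Ref. 10), used here only in the correction. Rule A follows from classical conjugate-gradient identities, but we have not seen it used in this way. On quadratics, (3), (4), and (5) agree.

The difficulty is that (1) can nearly break down, after which conjugacy may be lost entirely. This effect is familiar from the Lanczos process (Ref. 13). Following the strategy of Ref. 3, we compare the iteration with an exact one on a quadratic model. We show that a direction can be inaccurate only when the remaining model error is small. Rules A and B then give that direction a small weight, whereas (3) need not.

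Section 2 proves the basic estimate, which contains the termination theorem of Ref. 2. Section 3 states the algorithm and its rate of convergence. Section 4 treats the original rule (3). For smooth, strongly convex functions, part (a) holds when the search tolerance is $O(|g_1|)$, and part (b) fails for every $n\ge3$.

## 2. Basic Relations

Three conditions are imposed in this section.

(a) $A$ is a symmetric matrix with eigenvalues in $[\mu,L]$, where $\mu>0$. We put

$$\kappa=L/\mu,\qquad \langle u,v\rangle=u^TAv,\qquad \|u\|=\langle u,u\rangle^{1/2}.$$

Operator norms, adjoints, and orthogonal projectors refer to this inner product unless they are called Euclidean.

(b) We have $g_1\ne0$, and an integer $k\ge1$ is given. Nonzero steps of either sign are taken along $d_1,\ldots,d_\ell$, where either $\ell=k$, or $\ell<k$ and $d_{\ell+1}=0$.

(c) For some $\delta\ge0$ with $k\delta\le1/4$,

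$$\|A^{-1}y_j-s_j\|\le\delta\|s_j\|,\qquad 1\le j\le\ell.\tag{6}$$

Condition (6) gives $y_j^Ts_j>0$, so no denominator vanishes. The algorithm uses neither $A$ nor $\delta$.

The quadratic model with Hessian $A$ and gradient $g_1$ at $x_1$ has minimum point $x_N=x_1-A^{-1}g_1$. After $j$ exact conjugate-gradient steps on this model, the error is

$$E_j=\min\{\|q(A)A^{-1}g_1\|:\ q(0)=1,\ \deg q\le j\},\tag{7}$$

where $q$ ranges over polynomials. Let $K_j=\operatorname{span}(g_1,\ldots,A^{j-1}g_1)$, and let $\nu$ be the largest dimension of these spaces. Then $E_j=0$ for $j\ge\nu$, and $\nu$ is at most the number of distinct eigenvalues of $A$.

On the model, (1) is the Lanczos recurrence. In normalized form, it reads

$$\bar u_1=-g_1/\|g_1\|,\qquad \bar h_j=-(I-\bar Q_j-\bar Q_{j-1})A\bar u_j,\qquad \beta_j=\|\bar h_j\|,$$

with $\bar u_{j+1}=\bar h_j/\beta_j$ for $j<\nu$. Here $\bar Q_j$ is the orthogonal projector onto $\bar u_j$, and $\bar Q_0=0$. The vectors $\bar u_1,\ldots,\bar u_j$ form an orthonormal basis of $K_j$. Also, $\beta_j\le L$ and $\beta_\nu=0$.

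For $j\le\nu$, define

$$\bar e_1=A^{-1}g_1,\qquad \bar t_j=-\langle\bar e_j,\bar u_j\rangle,\qquad \bar e_{j+1}=\bar e_j+\bar t_j\bar u_j,\qquad \pi_j=\prod_{i<j}(\beta_i/L).$$

Then $\|\bar e_{j+1}\|=E_j$ and $1=\pi_1\ge\pi_2\ge\cdots$. For $j>\nu$, put $\bar e_j=0$ and $\bar t_j=0$. As in (4), the superscript $\perp$ denotes the Euclidean component orthogonal to the preceding direction.

**Lemma 2.1.** We have

$$\bar t_{j+1}=\bar t_j\beta_j|\bar u_{j+1}^\perp|^2,\qquad j<\nu,\tag{8}$$

$$E_{j-1}/\sqrt\kappa\le\bar t_j\le E_{j-1}\le\kappa^j\pi_jE_0,\qquad j\le\nu.\tag{9}$$

**Proof.** The vector

$$w=A\bar e_{j+1}=A\bar e_j+\bar t_jA\bar u_j$$

lies in $K_{j+1}$, and $w^Tv=0$ for all $v\in K_j$. Hence $\langle w,\bar u_i\rangle=0$ for $i<j$. Since $A\bar e_j\in K_j$, we also have $\langle w,\bar u_{j+1}\rangle=-\bar t_j\beta_j$. Together with $w^T\bar u_j=0$, these relations give

$$w=-\bar t_j\beta_j\bar u_{j+1}^\perp.$$

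Now (8) follows from $\bar t_{j+1}=-w^T\bar u_{j+1}$.

Since $\bar t_1>0$, relation (8) gives $\bar t_j\ge0$. Using the factor $I-A/L$ in (7) gives $E_j\le(1-1/\kappa)E_{j-1}$. The identity $\bar t_j^2=E_{j-1}^2-E_j^2$ then proves the first two inequalities in (9).

For the last one, let $q$ be the characteristic polynomial of the tridiagonal matrix $(\langle\bar u_a,A\bar u_b\rangle)_{a,b<j}$, with $q=1$ if $j=1$. Its zeros lie in $[\mu,L]$, so $|q(0)|\ge\mu^{j-1}$. The three-term recurrence gives $\|q(A)\bar u_1\|=\beta_1\cdots\beta_{j-1}$. Since $\|g_1\|\le LE_0$,

$$E_{j-1}\le\frac{\|A^{-1}q(A)g_1\|}{|q(0)|}\le\frac{LE_0\,\beta_1\cdots\beta_{j-1}}{\mu^j}=\kappa^j\pi_jE_0.\qquad\square$$

We normalize the actual iteration in the same way. Start with $u_1=\bar u_1$ and $Q_0=0$. Given a vector $u_j$ parallel to $d_j$ with $\|u_j\|=1$, define $\omega_j$, $v_j$, $Q_j$, and $h_j$ by

$$s_j=\omega_ju_j,\qquad y_j=\omega_jAv_j,\qquad Q_jx=\frac{\langle v_j,x\rangle}{\langle v_j,u_j\rangle}\,u_j,$$

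$$h_j=-(I-Q_j-Q_{j-1})Av_j.$$

Then (1) says that $d_{j+1}=\omega_jh_j$. If $h_j\ne0$, put $u_{j+1}=h_j/\|h_j\|$. This definition includes $j=\ell$.

By (6), $\|v_j-u_j\|\le\delta$ and $|\langle v_j,u_j\rangle-1|\le\delta$. The distance from $Q_j$ to the orthogonal projector onto $u_j$ is

$$\frac{\|v_j-\langle v_j,u_j\rangle u_j\|}{\langle v_j,u_j\rangle}\le\frac{\delta}{1-\delta}\le2\delta.$$

Put $\theta_j=\|u_j-\bar u_j\|+2\delta$ when both vectors are defined, and put $\theta_0=0$. It follows that

$$\|Q_j\|\le1+2\delta,\qquad \|I-Q_j\|\le1+2\delta,\qquad \|Q_j-\bar Q_j\|\le\theta_j.\tag{10}$$

**Lemma 2.2.** Whenever the quantities involved are defined,

$$\pi_j\theta_j\le2\cdot7^{j-1}\delta,\qquad \pi_j\|h_j-\bar h_j\|\le6\cdot7^{j-1}L\delta.\tag{11}$$

Consequently,

$$E_{j-1}\theta_j\le\tfrac27(7\kappa)^j\delta E_0.\tag{12}$$

If $d_{\ell+1}=0$, then

$$E_\ell\le\tfrac17(7\kappa)^{\ell+1}\delta E_0.\tag{13}$$

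**Proof.** We have

$$h_j-\bar h_j=-(I-\bar Q_j-\bar Q_{j-1})A(v_j-\bar u_j)+(Q_j-\bar Q_j+Q_{j-1}-\bar Q_{j-1})Av_j.$$

The operator $I-\bar Q_j-\bar Q_{j-1}$ is an orthogonal projector, and $\|v_j\|\le3/2$. Thus, by (10),

$$\|h_j-\bar h_j\|\le\tfrac12L(5\theta_j+3\theta_{j-1}).$$

The first inequality in (11) holds for $j=1$. Suppose that it holds up to $j$. Since the $\pi_j$ are nonincreasing, the last estimate gives the second inequality for $j$. If $u_{j+1}$ and $\bar u_{j+1}$ are defined, then

$$\|u_{j+1}-\bar u_{j+1}\|\le2\|h_j-\bar h_j\|/\beta_j.$$

Therefore,

$$\pi_{j+1}\theta_{j+1}\le12\cdot7^{j-1}\delta+2\delta\le2\cdot7^j\delta,$$

which completes the induction. Relation (12) now follows from (9).

Relation (13) is trivial if $\ell\ge\nu$. Otherwise, $h_\ell=0$ and (11) give $\pi_{\ell+1}\le6\cdot7^{\ell-1}\delta$, and we apply (9) again. $\square$

**Theorem 2.1.** Assume conditions (a)–(c). With Rule A,

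$$\|\hat x-x_N\|\le E_k+4\sqrt\kappa\,(7\kappa)^k\delta E_0.\tag{14}$$

With Rule B, for every $i=1,\ldots,k$,

$$\|\hat x-x_N\|\le(1+5k\delta)E_i+2(7\kappa)^i\delta E_0.\tag{15}$$

**Proof.** Put $t_j=\tau_j\omega_j$. By (2),

$$\hat x-x_N=\bar e_1+\sum_{j=1}^\ell t_ju_j.\tag{16}$$

*Rule A.* In the normalized variables, (4) becomes

$$t_1=\frac{\bar t_1}{\langle v_1,u_1\rangle},\qquad t_{j+1}=t_j\|h_j\|\phi_{j+1},\qquad \phi_{j+1}=\frac{|u_{j+1}^\perp|^2}{\langle v_{j+1},u_{j+1}\rangle}.$$

We have $\phi_{j+1}\le4/(3\mu)$. By (10), $\|h_j\|\le15L/4$, so $\|h_j\|\phi_{j+1}\le5\kappa$.

For $j<\min(\ell,\nu)$, put $\bar\phi_{j+1}=|\bar u_{j+1}^\perp|^2$. The Euclidean projectors onto $u_j$ and $\bar u_j$ differ in Euclidean norm by at most $|u_j-\bar u_j|/|\bar u_j|\le\sqrt\kappa\,\theta_j$. Also, $|1/\langle v_{j+1},u_{j+1}\rangle-1|\le2\delta$. Hence,

$$|\phi_{j+1}-\bar\phi_{j+1}|\le(2\theta_{j+1}+\sqrt\kappa\,\theta_j)/\mu.$$

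Let $D_j=|t_j-\bar t_j|$. Subtracting (8), and using (9) and (11), we obtain

$$\begin{aligned}
D_{j+1}&\le5\kappa D_j+\bar t_j\|h_j-\bar h_j\|\phi_{j+1}+\bar t_j\beta_j|\phi_{j+1}-\bar\phi_{j+1}|\\
&\le5\kappa D_j+(8+28+2\sqrt\kappa)\,7^{j-1}\kappa^{j+1}\delta E_0\\
&\le5\kappa D_j+\tfrac67\sqrt\kappa\,(7\kappa)^{j+1}\delta E_0.
\end{aligned}$$

The conclusion holds for all $j<\ell$. Indeed, the third term of the first line is absent for $j=\nu$, and the last two terms are absent for $j>\nu$. Since $D_1\le2\delta E_0$, induction gives

$$D_j\le3\sqrt\kappa\,(7\kappa)^j\delta E_0.$$

By (9) and (12), $\bar t_j\|u_j-\bar u_j\|\le\frac27(7\kappa)^j\delta E_0$ for $j\le\min(\ell,\nu)$. Summing in (16), we find

$$\|\hat x-x_N-\bar e_{\ell+1}\|\le\tfrac76\left(3+\tfrac27\right)\sqrt\kappa\,(7\kappa)^\ell\delta E_0\le4\sqrt\kappa\,(7\kappa)^\ell\delta E_0.$$

This proves (14) if $\ell=k$. If $\ell<k$, we add (13) and use $4/7+1/7<4$.

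*Rule B.* Put $e_j=A^{-1}\hat g_j$. Then $e_1=\bar e_1$, and

$$t_j=-\frac{\langle e_j,u_j\rangle}{\langle v_j,u_j\rangle},\qquad e_{j+1}=e_j+t_jv_j=(I-Q_j^*)e_j.$$

Thus,

$$e_{j+1}-\bar e_{j+1}=(I-Q_j^*)(e_j-\bar e_j)-(Q_j^*-\bar Q_j)\bar e_j,$$

where the last term is absent for $j>\nu$. By (10) and (12),

$$\|e_{j+1}-\bar e_{j+1}\|\le2\|e_j-\bar e_j\|+\tfrac27(7\kappa)^j\delta E_0.$$

Induction gives

$$\|e_{j+1}-\bar e_{j+1}\|\le\tfrac25(7\kappa)^j\delta E_0,\qquad j\le\ell.\tag{17}$$

Let $p=\min(i,\ell)$. From (17), together with (13) if $\ell<i$,

$$\|e_{p+1}\|\le E_i+\tfrac25(7\kappa)^i\delta E_0.\tag{18}$$

Over any part of the cycle, $\|e_j\|$ grows by at most the factor

$$(1+2\delta)^k\le1+2.6k\delta\le1.65.$$

Since $|t_j|\le\frac43\|e_j\|$, we have $|t_j|\le2.2E_0$ for $j\le p$, and $|t_j|\le2.2\|e_{p+1}\|$ for $j>p$. By (16),

$$\|\hat x-x_N\|=\Big\|e_{\ell+1}+\sum_{j=1}^\ell t_j(u_j-v_j)\Big\|\le(1+5k\delta)\|e_{p+1}\|+2.2\,i\,\delta E_0.$$

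Substituting (18), and using $1+5k\delta\le9/4$ and $2.2\,i\le7^i$, gives (15). $\square$

**Remark 2.1.** For a strictly convex quadratic, take $\delta=0$ and $k=n$. Then $\hat x=x_N$, which is the termination theorem of Ref. 2. For $\delta>0$, the constants involve neither the dimension, nor the step lengths, nor the separation of the eigenvalues. No lower bound on the $\beta_j$ is assumed.

## 3. Implementation

Fix a cycle length $k$, for example $k=n$. The algorithm is as follows.

*Step 1.* Evaluate $g_1$ at the starting point $x_1$. Stop if $g_1=0$.

*Step 2.* Set $j=1$, $C=0$, and $d_1=-g_1$.

*Step 3.* Choose $\lambda_j\ne0$, and evaluate the gradient at $x_{j+1}=x_j+\lambda_jd_j$.

*Step 4.* Compute $\tau_j$ by Rule A or Rule B, using the same rule throughout. Add $(\tau_j-1)s_j$ to $C$.

*Step 5.* If $j<k$, form $d_{j+1}$ by (1). If $j<k$ and $d_{j+1}\ne0$, increase $j$ by one and return to Step 3.

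*Step 6.* Set $\ell=j$, and begin a new cycle from $\hat x=x_{\ell+1}+C$.

A cycle costs at most $k+1$ gradient evaluations. The storage, and the other work per step, are $O(n)$.

From now on, $F$ is twice continuously differentiable near a minimum point $x^*$. We take $A=\nabla^2F(x^*)$, assumed positive definite, and denote by $m\le n$ the number of its distinct eigenvalues. The Lipschitz condition is used in the form

$$\|A^{-1}\nabla^2F(x)-I\|\le M\|x-x^*\|\qquad\text{for }\|x-x^*\|\le R.\tag{19}$$

**Theorem 3.1.** Assume (19), and let $k\ge m$, $\Gamma\ge1$, and $r=\|x_1-x^*\|$. Suppose that $\Gamma r\le R$ and $kM\Gamma r\le1/4$. For any nonzero steps such that

$$\|x_j-x^*\|\le\Gamma r,\qquad 1\le j\le\ell+1,\tag{20}$$

we have

$$\|\hat x-x^*\|\le\begin{cases}5\sqrt\kappa\,(7\kappa)^kM\Gamma r^2,&\text{Rule A},\\[2pt] 3(7\kappa)^mM\Gamma r^2,&\text{Rule B}.\end{cases}$$

**Proof.** Integrating (19) along each step gives (6) with $\delta=M\Gamma r$. Integrating from $x^*$ to $x_1$ gives $\|x_N-x^*\|\le Mr^2/2$, and hence $E_0\le9r/8$. Since $E_k=E_m=0$, the bounds follow from (14), and from (15) with $i=m$. $\square$

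With Rule B, the constant is governed by $m$ even when $m$ is unknown and $k=n$ is used. The exponent 2 cannot be raised in general. For $n=1$, a cycle is one secant step from two points that may both be at distance of order $r$ from $x^*$.

A standard safeguard makes the convergence global. Require that $F(x_j)\le F(x_1)$ throughout the cycle and that

$$F(x_{\ell+1})\le F(x_1)-c_0|g_1|^2\tag{21}$$

for a fixed $c_0>0$. Restart from whichever of $\hat x$ and $x_{\ell+1}$ has the lower function value. For strongly convex $F\in C^2$, a Wolfe step along $d_1$ gives a decrease of the form (21), and sufficiently short later steps preserve half of it.

**Corollary 3.1.** Let $F\in C^2(\mathbb R^n)$ be strongly convex. Let $r_t$ be the error, in the norm $\|\cdot\|$, at the start of cycle $t$ of the safeguarded algorithm. From any starting point, either the algorithm stops at $x^*$, or $r_t\to0$ and

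$$\limsup_{t\to\infty}\frac{r_{t+1}}{r_t}\le\min_{q(0)=1,\ \deg q\le k}\|q(A)\|.\tag{22}$$

For $k\ge m$, the right side is zero. If $k\ge m$ and (19) holds, then $r_{t+1}=O(r_t^2)$.

**Proof.** By (21), the gradients at the restart points tend to zero, so $r_t\to0$. Near $x^*$,

$$F(x)-F(x^*)=\tfrac12\|x-x^*\|^2(1+o(1)).$$

Therefore, (20) eventually holds with $\Gamma=2$. By continuity of the Hessian, (6) holds with $\delta\to0$, and $\|x_N-x^*\|=o(r_t)$. Theorem 2.1 shows that $\hat x\to x^*$, so the choice of restart point gives $r_{t+1}\le(1+o(1))\|\hat x-x^*\|$. Now (22) follows from (7) and Theorem 2.1. The last assertion follows from Theorem 3.1. $\square$

## 4. Results for the Original Correction

The algorithm of Ref. 2 uses (1)–(3) with positive steps satisfying

$$|g_{j+1}^Td_j|\le P\,|g_j^Td_j|,\qquad 0\le P<1.\tag{23}$$

We call such a step *admissible* if it also does not increase $F$. The cycle ends when $\ell=n$, or earlier if $g_{\ell+1}^Td_{\ell+1}\ge0$. A search from $x_{\ell+1}$ along $C$, with unit trial step, gives the next starting point $x_+$. We assume that $x_+=x_{\ell+1}+C$ or that $F(x_+)\le F(x_{\ell+1})$.

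**Theorem 4.1.** Let $F\in C^2(\mathbb R^n)$ be strongly convex and satisfy (19). For sufficiently small $r=\|x_1-x^*\|$, every cycle of the original algorithm with admissible steps satisfies

$$\|x_+-x^*\|=O(r^2+Pr).$$

The constant and the neighborhood depend only on $F$ and $n$. In particular, $P=O(|g_1|)$ gives local $n$-step quadratic convergence.

**Proof.** For small $r$, the iterates satisfy (20) with $\Gamma=2$. Section 2 therefore applies with $k=\ell$ and $\delta=2Mr$.

Compute the quantities of Rule B along the same iterates, and put $z_j=\hat g_j-g_j$. Then $z_1=0$, and

$$(\tau_j-1)\omega_j=-\frac{(z_j+g_{j+1})^Tu_j}{\langle v_j,u_j\rangle},\qquad z_{j+1}=z_j+(\tau_j-1)\omega_jAv_j.$$

By (23), $g_{j+1}^Tu_j=O(Pr)$. By induction, all the $z_j$, and the correction vector of Rule B, are $O(Pr)$. The first formula with $z_j$ omitted shows that the original correction vector is also $O(Pr)$. Thus (15) gives

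$$\|x_{\ell+1}-x^*\|\le\tfrac94E_\ell+O(r^2+Pr).$$

It remains to prove that $E_\ell=O(r^2+Pr)$. This is immediate if $\ell\ge\nu$, and follows from (13) if $d_{\ell+1}=0$.

In the remaining case, the cycle ended early. Since all steps are positive, $d_{\ell+1}$ is a positive multiple of $u_{\ell+1}$, so $g_{\ell+1}^Tu_{\ell+1}\ge0$. By (9), (12), and (17),

$$\begin{aligned}
E_\ell/\sqrt\kappa&\le-\langle\bar e_{\ell+1},\bar u_{\ell+1}\rangle=-\hat g_{\ell+1}^Tu_{\ell+1}+O(r^2)\\
&\le-z_{\ell+1}^Tu_{\ell+1}+O(r^2)=O(r^2+Pr).\qquad\square
\end{aligned}$$

The term $Pr$ cannot be removed, even by an exact search along $C$. Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$, and consider

$$F(x)=\tfrac12\xi^2+\tfrac13\xi^3+\tfrac14\xi^4+|z|^2.\tag{24}$$

This function is strongly convex, since $1+2\xi+3\xi^2\ge2/3$. Its minimum point is $x^*=0$. Let $W$ be the open cone

$$W=\{(\xi,z):\ \tfrac23|\xi|<|z|<\tfrac32|\xi|\}.$$

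**Theorem 4.2.** There are constants $c_1,c_2>0$ with the following property. Let $n\ge3$, $0<P<1$, $x_1\in W$, and $r=\|x_1\|\le c_1P$. Then the original algorithm, applied to (24), has a cycle of admissible steps in which the unit trial step along $C$ increases $F$, and the exact minimum point $x_+$ along $C$ satisfies

$$x_+\in W,\qquad c_2Pr\le\|x_+\|\le r/2.$$

**Proof.** The plane through $x_1$ and the $\xi$-axis contains the gradient at each of its points. It therefore contains the whole iteration. Choose its second coordinate so that

$$x_1=\xi(1,\sigma),\qquad 2/3<\sigma<3/2,\qquad A=\operatorname{diag}(1,2).$$

All constants in the $O$-terms below are absolute. We take $c_1$ so small that the $O(r^2)$ terms are negligible beside the displayed terms of order $Pr$.

Define

$$a=(1,2\sigma),\qquad b=(4\sigma,-1),\qquad \Delta=1+8\sigma^2,\qquad \alpha=\frac{1+4\sigma^2}{\Delta},\qquad \gamma=\frac\sigma\Delta.$$

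Then $x_1=\xi(\alpha a+\gamma b)$, and

$$\langle a,b\rangle=0,\qquad \|a\|^2=\Delta,\qquad \|b\|^2=2\Delta,\qquad (Aa)^T(Ab)=-4\sigma.$$

The errors in the first two searches are prescribed by

$$\rho=-\frac P{12}\operatorname{sign}\xi,\qquad \eta_1=-\rho\,\frac{4\sigma-2}\Delta,\qquad \eta_2=\rho\,\frac{4\sigma+1}\Delta.$$

Both $|\eta_1|$ and $|\eta_2|$ are of exact order $P$, and

$$\eta_1a+\eta_2b=\rho(2,-1),\qquad \eta_1\eta_2<0,\qquad \xi\eta_2<0.\tag{25}$$

*First two steps.* We have $d_1=-\xi a+O(r^2)$. Take $\lambda_1=\alpha+\eta_1$. Substitution in (1) gives $d_2=-2\lambda_1\gamma\xi b+O(r^2)$. Take $\lambda_2=(\gamma+\eta_2)/(2\lambda_1\gamma)$. Then

$$s_1=-\xi(\alpha+\eta_1)a+O(r^2),\qquad s_2=-\xi(\gamma+\eta_2)b+O(r^2),$$

$$x_3=-\xi(\eta_1a+\eta_2b)+O(r^2).$$

Both directions are downhill. The ratios tested in (23) are $|\eta_1|/\alpha+O(r)$ and $|\eta_2|/\gamma+O(r)$, and their leading terms are at most $P/2$. Each step is positive and decreases $F$ by an amount of order $r^2$. Both steps are therefore admissible.

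*Third step.* Relation (1) gives the exact identities

$$y_1^Td_2=y_1^Td_3=0,\qquad y_2^Td_3=\frac{(y_1^Ty_2)(y_2^Ts_1)}{y_1^Ts_1}.$$

Since we are in a plane, $d_3$ is a multiple of $d_2$. To find the sign of this multiple, let $\xi_j$ be the first coordinate of $x_j$. Taking divided differences of $\xi+\xi^2+\xi^3$, we obtain

$$y_2^Ts_1=y_2^Ts_1-y_1^Ts_2=(\xi_2-\xi_1)(\xi_3-\xi_2)(\xi_3-\xi_1)(1+\xi_1+\xi_2+\xi_3).$$

Each of the first three factors has the sign of $-\xi$, and the last is positive. Moreover,

$$y_1^Ty_2=-4\sigma\xi^2(\alpha+\eta_1)(\gamma+\eta_2)+O(r^3)<0.$$

Since $y_1^Ts_1$ and $y_2^Td_2$ are positive, the multiple is nonzero and has the sign of $\xi$. Hence $d_3$ is a positive multiple of $-b+O(r)$.

The derivative of $F$ at $x_3$ along $-b+O(r)$ is $2\Delta\xi\eta_2+O(r^2)$, which is negative by (25). The algorithm therefore takes a third step, which we choose to be exact. This gives

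$$x_4=-\xi\eta_1a+O(r^2),\qquad s_3=\xi\eta_2b+O(r^2),\qquad \tau_3=1.$$

*End of the cycle.* If $n=3$, the cycle ends here. If $n>3$, note that $g_4^Td_2=g_4^Td_3=0$. By (1) and (25),

$$g_4^Td_4=-g_4^Ty_3=-4\sigma\xi^2\eta_1\eta_2+O(Pr^3)>0.$$

So the cycle again ends with $\ell=3$.

*Correction.* By (3), $\tau_1s_1=-\xi\alpha a+O(r^2)$ and $\tau_2s_2=-\xi\gamma b+O(r^2)$. Therefore,

$$C=\xi(\eta_1a+\eta_2b)+O(r^2)=\rho\xi(2,-1)+O(r^2).$$

The error along $b$, already removed by the third step, is thus corrected a second time. The unit trial point is $\xi\eta_2b+O(r^2)$. It has a larger function value than $x_4$, because $2\eta_2^2-\eta_1^2\ge\eta_2^2$.

The direction of $C$ differs from that of $\pm(2,-1)$ by $O(r/P)$, and $x_4=O(Pr)$. Since $(2,-1)$ is conjugate to $(1,1)$, the exact search gives

$$x_+=-\xi\eta_1\,\frac{1+4\sigma}3\,(1,1)+O(r^2).$$

The leading term has norm of exact order $Pr$ and less than $r/10$. Its direction is interior to $W$. For small $c_1$, the assertions follow. $\square$

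**Corollary 4.1.** Let $n\ge3$, and start the original algorithm on (24) at a point of $W$ sufficiently close to zero. If $P\in(0,1)$ is fixed, there is an admissible run whose errors satisfy

$$c_2Pr_t\le r_{t+1}\le r_t/2\qquad\text{for all }t.$$

If each cycle instead uses $P=|g_1|^\vartheta$, with $0<\vartheta<1$, there is an admissible run of order exactly $1+\vartheta$ per cycle.

**Proof.** In both cases, the conditions $x_1\in W$ and $r\le c_1P$ persist from one cycle to the next. Apply Theorem 4.2 repeatedly. In the second case, Theorem 4.1 gives the matching upper bound. $\square$

**Remark 4.1.** On the same points $x_1,\ldots,x_4$, either new rule gives $\|\hat x\|=O(r^2)$, by Theorem 3.1 with $k=3$ and $m=2$. The loss of order is therefore due to (3). The example concerns the acceptance test (23), rather than a particular procedure for finding acceptable steps.

## 5. Conclusions

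With either new coefficient, the recurrence (1) keeps finite termination and $O(n)$ storage. Under (19) and (20), it also converges quadratically per cycle of $n$ steps and one correction, without accurate searches. Rule A achieves this with the same stored vectors as the original method. For the original coefficient, tolerances $P=|g_1|^\vartheta$ with $\vartheta>0$ guarantee the quadratic rate in dimension $n\ge3$ if and only if $\vartheta\ge1$.

Our constants grow exponentially with $m$ or $k$, and we do not claim that they are best possible. The analysis assumes exact arithmetic, and the two rules have not been tested numerically.
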